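\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\LL{\mathbb L}
\def\calf{\mathcal F}
\def\calh{\mathcal H}
\def\calo{\mathcal O}
\def\calx{\mathcal X}
\def\calr{\mathcal R}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stochastic maximum principle for SPDEs with Nemytskii coefficients under space-time integrability conditions on the semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We prove Peng's maximum principle for semilinear SPDEs with finite dimensional controlled noise, a non-convex control set and $C^2$ Nemytskii coefficients (Lipschitz drift and diffusion, bounded second derivatives). The semigroup is only required to satisfy two space-time estimates. The first is automatic in the $L^2$ setting. Given the first, the second is necessary and sufficient for the integrals defining the second adjoint process to converge absolutely for all data, with a bound uniform in time. In particular, boundedness of the semigroup on $L^4$ suffices, without analyticity or compactness, and the exponent $4$ cannot be lowered. For a group, the principle holds for all square integrable data, possibly random and time dependent, if and only if the $L^4$ Strichartz estimate holds.

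\section{Introduction}

When the control enters the diffusion and the set of actions is not convex, the Pontryagin principle for a stochastic system contains a second order term, found by Peng \cite{Peng}. The early infinite dimensional results \cite{Ben,HP1} concern cases where this term is not needed. The general case is treated in \cite{TL,LZ,DM} for coefficients that are twice Fr\'echet differentiable on the state space, which excludes nonlinear Nemytskii operators on $L^2$. Such operators were first covered by Fuhrman, Hu and Tessitore \cite{FHT1,FHT2}. Their semigroup is analytic on $L^4$ with compact resolvent, and is bounded on $L^p$ for all finite $p\ge2$ in \cite{FHT1}, or up to some $\bar p>8$ in \cite{FHT2}. Stannat and Wessels \cite{SW} allowed quadratic costs for the one dimensional heat equation and obtained a backward SPDE for the second adjoint process. Dissipative drifts with uncontrolled noise are studied in \cite{FO}, and white noise with a convex set of actions in \cite{FHT3}. All these results on Nemytskii coefficients are parabolic. They leave open which properties of the semigroup the principle depends on.

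This paper addresses that question for finite dimensional noise and for $C^2$ coefficients as in Hypothesis \ref{h-data}. The data of the state equation belong to $L^2\cap L^k$, for some $k\in[2,\infty)$, and the gradients of the costs belong to $L^2$. Theorem \ref{t-main} proves the principle under two estimates, (A1) and (A2), on the orbits of the semigroup. For $k=2$, (A1) always holds. Given (A1), condition (A2) is equivalent to the absolute convergence, for all data and with a bound uniform in time, of the integrals that define the second adjoint process (Theorem \ref{t-nec}). If the integral in (A2) diverges away from the initial time, the inequality of the principle is itself false, for a problem in which all its terms are well defined (Theorem \ref{t-fail}). We do not claim this stronger failure for every semigroup that violates (A2). These theorems give three exact thresholds.
\begin{itemize}
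\item The principle holds for every strongly continuous semigroup on $L^2$ that is bounded on $L^4$ over the time horizon. This contains the theorem of \cite{FHT1}. The statement is false with any $k<4$ in place of $4$, even for the bounded, deterministic, autonomous coefficients of \cite{FHT1} (Corollary \ref{c-L4}, Proposition \ref{p-four}).
\item For a group and $k=2$, it holds for all data if and only if the $L^4$ Strichartz estimate holds (Corollary \ref{c-group}). For the Schr\"odinger equation this means $d\le2$ on $\R^d$, and $d=1$ on the torus $\mathbb T^d$.
\item For the heat equation in a ball of $\R^d$ with potential $\lambda(d-2-\lambda)|x|^{-2}$, $0<\lambda<(d-2)/2$, and for $k$ slightly below $d/\lambda$, it holds for all data if and only if $\lambda<(d+2)/4$ (Proposition \ref{p-hardy}).
\end{itemize}
The counterexamples in the last two items have time dependent coefficients and a random terminal cost.

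The main step is to measure the first variation in the seminorms (\ref{theta}), which combine the semigroup with the operation of squaring a function. Lemma \ref{l-ito} derives an It\^o inequality for them from the little Grothendieck theorem. Its proof is related to known facts on the cotype of $L^1$ of a vector measure \cite{Cu} and on the smoothness of Banach lattices \cite[Section 1.f]{LT}. We pass from free solutions to stochastic convolutions as one does for stochastic Strichartz estimates \cite{BM}. The single spike is replaced by fast switching between two controls, a device from relaxed control \cite{EK,Me}. The rescaled variation then converges strongly, and no compactness is needed. The definition of the second adjoint process as a bilinear form, and the way a progressive version is selected, come from \cite{FHT1,FHT2,DM}.

\section{Formulation of the control problem}

Let $(\calo,dx)$ be a $\sigma$-finite measure space. We write $L^r=L^r(\calo;\R^N)$, with norm $\|\cdot\|_r$, and assume that $H=L^2$ is separable. The scalar product of $H$ is $\<\cdot,\cdot\>$, and $|\cdot|$ is the Euclidean norm. Fix $k\in[2,\infty)$ and put
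$$
V=L^2\cap L^k,\qquad \|f\|_V=\|f\|_2+\|f\|_k,
$$
with $\|f\|_V=\infty$ for $f\in H\setminus V$. Let $\LL$ be the space of progressive processes, scalar or vector valued, with $\|F\|_\LL^4=\E\int_0^T\|F_t\|_V^4\,dt<\infty$. The state equation and the cost to be minimized are
\begin{equation}\label{state}
dX_t=\big[AX_t+b(t,\cdot,X_t(\cdot),u_t)\big]dt+\sigma_j(t,\cdot,X_t(\cdot),u_t)\,d\beta^j_t,\qquad X_0=x_0,
\end{equation}
$$
J(u)=\E\int_0^T\!\!\int_\calo l(t,x,X_t(x),u_t)\,dx\,dt+\E\int_\calo h(x,X_T(x))\,dx .
$$
A repeated index $j$ is summed, and primes denote derivatives in the state variable $y\in\R^N$.

\begin{hypothesis}\label{h-data}
\begin{enumerate}
\item $A$ generates a strongly continuous semigroup on $H$.
\item $\beta$ is an $m$-dimensional Wiener process and $(\calf_t)$ is its completed natural filtration. Controls are progressive processes with values in a separable metric space $U$.
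\item The functions $b,\sigma_j,l$ of $(\omega,t,x,y,u)$ and $h$ of $(\omega,x,y)$ are jointly measurable, for the progressive $\sigma$-field and for $\calf_T$ respectively. They are continuous in $u$ and $C^2$ in $y$, and $b',\sigma_j',b'',\sigma_j'',l'',h''$ are bounded. At $y=0$, for all $u$ and $j$,
$$
|b|+|\sigma_j|\le\psi,\qquad |l|+|l'|^2\le\psi_1,\qquad |h|+|h'|^2\le\psi_2,
$$
where $\psi\in\LL$, $\psi_1\in L^1(\Omega\times[0,T]\times\calo)$ and $\psi_2\in L^1(\Omega\times\calo)$.
\item Either $x_0\in V$, or $x_0\in H$ and the bound $|b|+|\sigma_j|\le\psi$ holds for all $y$.
\end{enumerate}
\end{hypothesis}

By \emph{data} we mean $(U,b,\sigma,l,h,x_0)$ as above. All equations are understood in the mild sense in $H$. Since its coefficients are Lipschitz on $H$, equation (\ref{state}) has a unique solution, and $J(u)$ is finite.

For $t\ge0$ and $y\in H$ define $\Theta_t(y)\in[0,\infty]$ by
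\begin{equation}\label{theta}
\Theta_t(y)^2=\sup\big\{\|e^{tA}g\|_2:\ g\in H,\ |g|\le|y|^2\text{ a.e.}\big\}
=\sup_{\|\phi\|_2\le1}\int_\calo|e^{tA^*}\phi|\,|y|^2\,dx .
\end{equation}
The two expressions agree by duality and monotone convergence. By the second one, $\Theta_t$ is a seminorm, possibly infinite, and $\Theta_t(y)$ is lower semicontinuous in $(t,y)$. By the first one,
\begin{equation}\label{theta-four}
\Theta_t(y)\le C\|y\|_4,\qquad t\in[0,T],
\end{equation}
and the reverse inequality, with another constant, holds when $A$ generates a group.

\begin{hypothesis}\label{h-A}
There is a constant $C$ such that, for all $f\in V$ and $t\in[0,T]$,
$$
{\rm (A1)}\quad\int_0^T\|e^{sA}f\|_V^4\,ds\le C\|f\|_V^4,
\qquad\qquad
{\rm (A2)}\quad\int_0^t\Theta_{t-s}(e^{sA}f)^4\,ds\le C\|f\|_V^4 .
$$
\end{hypothesis}

Condition (A2) bounds in $H$ any stochastic convolution whose integrand is dominated by the square of a free solution. Both hypotheses are in force in Sections 3 and 4. We shall use the uniform boundedness principle in the following form: a finite, lower semicontinuous seminorm on a Banach space is bounded.

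\section{Expansion of the state under a relaxed variation}

We begin with estimates for linear equations. They hold on any filtered probability space.

\begin{lemma}\label{l-ito}
Let $W$ be a real Wiener process, $I\subset[0,T]$ an interval and $G$ a progressive process with $\E\int_I\|G_s\|_2^2ds<\infty$. For every $t\ge0$,
$$
\E\,\Theta_t\Big(\int_IG_s\,ds\Big)^4+\E\,\Theta_t\Big(\int_IG_s\,dW_s\Big)^4\le C\,|I|\;\E\int_I\Theta_t(G_s)^4\,ds .
$$
The same holds with $\|\cdot\|_V$ in place of $\Theta_t$. The constant depends only on $N,k,T$.
\end{lemma}

\begin{proof}
For $\|\cdot\|_V$, use H\"older's inequality and the It\^o inequality
$\E\|\int_IG\,dW\|_r^4\le C\,\E(\int_I\|G\|_r^2ds)^2$, valid for $2\le r<\infty$ (see e.g.\ \cite{NZ}). For $\Theta_t$ we pass to an equivalent seminorm. Given a measurable $z:\calo\to[0,\infty)$ and $y\in H$, put
$$
\varrho(z)=\sup\Big\{\Big(\sum_i\|e^{tA}g_i\|_2^2\Big)^{1/2}:\ \sum_i|g_i|^2\le z^2\Big\},\qquad \nu(y)=\varrho(|y|^2)^{1/2},
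$$
the supremum being over finite families in $H$.

The little Grothendieck theorem \cite[Section 5]{Pi} states that a bounded operator $R$ from a real $L^\infty$ space to a Hilbert space satisfies
$$\sum_i\|R\varepsilon_i\|^2\le\frac\pi2\,\|R\|^2\,\Big\|\sum_i\varepsilon_i^2\Big\|_\infty .$$
Suppose that $z_0:=(\sum_i|g_i|^2)^{1/2}\le|y|^2$. The operator $R\varepsilon=e^{tA}(z_0\varepsilon)$ on $L^\infty(\calo\times\{1,\dots,N\})$ has norm at most $\sqrt N\,\Theta_t(y)^2$. Taking $\varepsilon_i=g_i/z_0$, with $0/0=0$, we get
$$
\Theta_t(y)^4\le\nu(y)^4\le\frac{\pi N}2\,\Theta_t(y)^4 .
$$
So it is enough to prove the lemma for $\nu$.

The functional $\varrho$ is monotone and positively homogeneous. It is subadditive, as one sees by splitting each $g_i$ in the proportions $z_1/(z_1+z_2)$ and $z_2/(z_1+z_2)$. Joining two families gives
\begin{equation}\label{concave}
\varrho(z_1)^2+\varrho(z_2)^2\le\varrho\big((z_1^2+z_2^2)^{1/2}\big)^2 .
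\end{equation}
Since $|y+g|^2\le|y|^2/\theta+|g|^2/(1-\theta)$ for $0<\theta<1$, optimizing in $\theta$ shows that $\nu$ is a seminorm. It is lower semicontinuous on $H$. Indeed, if $y_n\to y$ a.e.\ and $(g_i)$ is admissible for $|y|^2$, then the functions $g_i\min(1,|y_n|^2/|y|^2)$ are admissible for $|y_n|^2$ and converge to $g_i$ in $H$. Thus Jensen's inequality applies to $\nu^4$, and it gives the bound for the Lebesgue integral.

Let $\gamma$ be a symmetric random variable with finitely many values, $\E\gamma^2\le\tau$ and $\E\gamma^4\le3\tau^2$. For $y,g\in H$ we have, pointwise on $\calo$,
$$
\E|y+\gamma g|^4\le|y|^4+6\tau|y|^2|g|^2+3\tau^2|g|^4\le(|y|^2+3\tau|g|^2)^2 .
$$
By (\ref{concave}) and the other properties of $\varrho$,
$$
\E\,\nu(y+\gamma g)^4\le\varrho\big((\E|y+\gamma g|^4)^{1/2}\big)^2\le\big(\nu(y)^2+3\tau\,\nu(g)^2\big)^2 .
$$
Rounding towards zero and using Fatou's lemma, we extend the inequality between the outer terms to a centred Gaussian $\gamma$ of variance $\tau$.

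Now let $G$ be an adapted step process with values $G_i$ on a grid of $I$ of mesh $\tau$, and let $M_i$ be the partial sums of its stochastic integral. Conditioning and Minkowski's inequality give
$$
(\E\,\nu(M_{i+1})^4)^{1/2}\le(\E\,\nu(M_i)^4)^{1/2}+3\tau\,(\E\,\nu(G_i)^4)^{1/2}.
$$
Hence $\E\,\nu(\int_IG\,dW)^4\le9|I|\,\E\int_I\nu(G)^4ds$. For general $G$, replace it on each cell by its average over the preceding cell, and by $0$ on the first cell. This does not increase $\int_I\nu(G)^4ds$, and the stochastic integrals converge in $L^2(\Omega;H)$ as $\tau\to0$. Fatou's lemma ends the proof.
\end{proof}

For a progressive process $Y$ in $H$ set
$$
\tn{Y}^4=\|Y\|_\LL^4+\E\|Y_T\|_2^4+\sup_{\tau\le T}\E\int_0^\tau\Theta_{\tau-t}(Y_t)^4\,dt .
$$

\begin{proposition}\label{p-lin}
Let $W$ be a finite dimensional Wiener process, $a,c_j$ bounded progressive matrix fields on $\calo$, $F,G_j\in\LL$ and $f\in L^4(\Omega,\calf_{t_0};V)$. Let $Y$ vanish before $t_0$ and solve
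$$
dY_t=(AY_t+a_tY_t+F_t)\,dt+(c_{jt}Y_t+G_{jt})\,dW^j_t,\qquad Y_{t_0}=f .
$$
Then $\tn{Y}^4\le C\big(\E\|f\|_V^4+\|F\|_\LL^4+\sum_j\|G_j\|_\LL^4\big)$. The constant does not depend on $t_0$, and depends on $a,c_j$ only through their bounds.
\end{proposition}

\begin{proof}
Suppose first that $a=c_j=0$. By Lemma \ref{l-ito}, Fubini's theorem and (A2),
$$
\E\int_{t_0}^\tau\Theta_{\tau-t}\Big(\int_{t_0}^te^{(t-s)A}G_s\,dW_s\Big)^4dt
\le C\,\E\int_{t_0}^\tau\!\!\int_s^\tau\Theta_{\tau-t}(e^{(t-s)A}G_s)^4\,dt\,ds\le C\|G\|_\LL^4 .
$$
The terms with $f$ and $F$ are treated in the same way. The same computation with (A1) bounds $\|Y\|_\LL$, and the bound on $\E\|Y_T\|_2^4$ is standard.

For the general case, split the convolution at time $(t-\delta)^+$ and apply Lemma \ref{l-ito} to both parts. With (A1) this gives, for $\delta,\lambda>0$,
$$
\E\int_0^Te^{-\lambda t}\Big\|\int_0^te^{(t-s)A}G_s\,dW_s\Big\|_V^4dt\le C(\delta+e^{-\lambda\delta})\,\E\int_0^Te^{-\lambda s}\|G_s\|_V^4\,ds,
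$$
and likewise with $ds$ in place of $dW_s$. Choose $\delta$ small and then $\lambda$ large. The mild equation becomes a fixed point problem for a contraction on $\LL$, with an equivalent norm. By uniqueness in $H$ the fixed point is $Y$, which bounds $\|Y\|_\LL$. Now apply the first case with the free terms $aY+F$ and $c_jY+G_j$.
\end{proof}

From now on $(\bar X,\bar u)$ is an optimal pair and $(v_t)$ is another control. For $\phi=b,\sigma_j,l$ and $y\in H$ we write
$$
\phi(y)=\phi(t,\cdot,y(\cdot),\bar u_t),\qquad \delta\phi(y)=\phi(t,\cdot,y(\cdot),v_t)-\phi(y).
$$
The maps $b,\sigma_j$ are Lipschitz on $V$, so the contraction argument above shows that $\bar X\in\LL$ when $x_0\in V$. In both cases of Hypothesis \ref{h-data}(4), therefore, $\delta b(\bar X)$ and $\delta\sigma_j(\bar X)$ belong to $\LL$.

Let $B$ be an $m$-dimensional Wiener process on a second space $\Omega'$. We work on $\Omega\times\Omega'$ with the filtration of $(\beta,B)$, and keep the symbol $\calf_t$ for that of $\beta$. For $\epsilon\in(0,1)$ put $\kappa=\sqrt{\epsilon(1-\epsilon)}$ and define
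\begin{gather}
dX^\epsilon=\big[AX^\epsilon+(b+\epsilon\,\delta b)(X^\epsilon)\big]dt+(\sigma_j+\epsilon\,\delta\sigma_j)(X^\epsilon)\,d\beta^j+\kappa\,\delta\sigma_j(X^\epsilon)\,dB^j,\qquad X^\epsilon_0=x_0,\label{relaxed}\\
J^\epsilon=\E\int_0^T\!\!\int_\calo(l+\epsilon\,\delta l)(X^\epsilon_t)\,dx\,dt+\E\int_\calo h(X^\epsilon_T)\,dx .\nonumber
\end{gather}

\begin{proposition}\label{p-chat}
$J^\epsilon$ is a limit of costs of $(\calf_t)$-progressive controls. In particular $J^\epsilon\ge J(\bar u)$.
\end{proposition}

\begin{proof}
Let $\chi_n(t)=1$ if the fractional part of $nt$ is less than $\epsilon$, and $\chi_n(t)=0$ otherwise. Let $u^n=v$ where $\chi_n=1$ and $u^n=\bar u$ elsewhere, and let $X^n$ be the state for $u^n$. Put $r_n=(\chi_n-\epsilon)/\kappa$. The coefficients along $u^n$ are $\phi+\epsilon\,\delta\phi+r_n\kappa\,\delta\phi$. By approximation with step functions, every Bochner integrable $g$ satisfies
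\begin{equation}\label{RL}
\int_0^Tr_ng\,dt\to0,\qquad\int_0^Tr_n^2g\,dt\to\int_0^Tg\,dt\qquad\text{in norm.}
\end{equation}
Constants in this proof may depend on $\epsilon$.

\emph{Step 1.} Let $K$ be a separable Hilbert space and $f\in L^2(0,T;K^m)$. Write $B(f)=\int_0^Tf_j\,dB^j$ and $B^n(f)=\int_0^Tr_nf_j\,d\beta^j$. We claim that
\begin{equation}\label{stable}
\E\,\Phi(\omega,B^n(f))\to\E\,\Phi(\omega,B(f))
\end{equation}
if $\Phi(\omega,z)$ is $\calf_T$-measurable in $\omega$, continuous in $z$, and $|\Phi|\le\Phi_0(\omega)+C\|z\|^2$ with $\Phi_0$ integrable.

By (\ref{RL}) the covariance of the Gaussian vector $B^n(f)$ converges in trace norm to that of $B(f)$, so $B^n(f)\to B(f)$ in law. Let $g\in L^2(0,T;\R^m)$ and $\varphi\in C_b(K)$. The Cameron--Martin formula and (\ref{RL}) give
$$
\E\Big[e^{\int g_jd\beta^j-\frac12\int|g|^2dt}\,\varphi(B^n(f))\Big]=\E\,\varphi\Big(B^n(f)+\int_0^Tr_nf_jg_j\,dt\Big)\to\E\,\varphi(B(f)).
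$$
These exponentials span a dense subspace of $L^1(\calf_T)$. So (\ref{stable}) holds for $\Phi=1_D(\omega)\varphi(z)$ with $D\in\calf_T$. This is stable convergence, which implies (\ref{stable}) for all bounded $\Phi$ that are measurable in $\omega$ and continuous in $z$ \cite{JM}. The claim follows by uniform integrability, since $\sup_n\E\|B^n(f)\|^4<\infty$.

\emph{Step 2.} Let $c=(b+\epsilon\,\delta b,\ \kappa\,\delta b,\ \sigma+\epsilon\,\delta\sigma,\ \kappa\,\delta\sigma)$, a uniformly Lipschitz map from $H$ to $H^{2+2m}$. For a process $\gamma=(\gamma^1,\dots,\gamma^4)$ with values in the latter space put
\begin{align*}
(S^n\gamma)_t&=e^{tA}x_0+\int_0^te^{(t-s)A}\big[(\gamma^1+r_n\gamma^2)\,ds+(\gamma^3_j+r_n\gamma^4_j)\,d\beta^j\big],\\
(S\gamma)_t&=e^{tA}x_0+\int_0^te^{(t-s)A}\big[\gamma^1ds+\gamma^3_j\,d\beta^j+\gamma^4_j\,dB^j\big].
\end{align*}
Then $X^n=S^nc(X^n)$ and $X^\epsilon=Sc(X^\epsilon)$. In this step $\|\cdot\|$ is the $L^2(\P\otimes dt)$ norm of a process. Given $\eta\in(0,1)$, choose by density a finite sum
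$$
\gamma=\sum_i\varphi_i(\omega,B(f_i))\,1_{(s_i,t_i]}\,e_i\qquad\text{with}\qquad\|\gamma-c(X^\epsilon)\|\le\eta .
$$
Here $e_i\in H^{2+2m}$, $f_i$ is finite dimensional and supported in $[0,s_i]$, and $\varphi_i$ is real, bounded, $\calf_{s_i}$-measurable in $\omega$ and continuous in its second argument. Replacing $B$ by $B^n$ gives an $(\calf_t)$-progressive process $\gamma^n$. Set $Z=S\gamma$ and $Z^n=S^n\gamma^n$. Then $\sup_t\E\|Z_t-X^\epsilon_t\|_2^2\le C\eta^2$, and so $\|\gamma-c(Z)\|\le C\eta$.

For fixed $t$,
$$
Z^n_t=e^{tA}x_0+\sum_i\varphi_i(\omega,B^n(f_i))\big[\xi_{i,t}(\omega)+B^n(g_{i,t})+o(1)\big].
$$
Here $\xi_{i,t}\in L^2(\calf_T;H)$ does not depend on $n$, $g_{i,t}(s)=1_{(s_i,t_i]\cap[0,t]}(s)e^{(t-s)A}e_i^4$, and the deterministic term $o(1)$ comes from $r_n\gamma^2$ and (\ref{RL}). The same formula, with $B$ and without $o(1)$, gives $Z_t$. The integrals over $\calo$ of $l,\delta l,h$ are locally Lipschitz on $H$, with a Lipschitz constant of linear growth. Step 1 and dominated convergence in $t$ therefore give
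$$
\|\gamma^n-c(Z^n)\|\to\|\gamma-c(Z)\|,\qquad \E\int_\calo h(Z^n_T)\,dx\to\E\int_\calo h(Z_T)\,dx,
$$
and $\E\int_\calo\phi(Z^n_t)dx\to\E\int_\calo\phi(Z_t)dx$ in $L^1(0,T)$ for $\phi=l,\delta l$. By the first limit and Gronwall's lemma,
$\limsup_n\sup_t\E\|X^n_t-Z^n_t\|_2^2\le C\eta^2$.
By (\ref{RL}), the contribution of $r_n\kappa\,\delta l(Z^n)$ to the cost tends to $0$. Hence $\limsup_n|J(u^n)-J^\epsilon|\le C\eta$, with $C$ independent of $\eta$.
\end{proof}

The first variation is the solution of
\begin{equation}\label{first-var}
dY=\big[AY+b'(\bar X)Y\big]dt+\sigma_j'(\bar X)Y\,d\beta^j+\delta\sigma_j(\bar X)\,dB^j,\qquad Y_0=0 .
\end{equation}
It does not depend on $\epsilon$, and $\tn Y<\infty$ by Proposition \ref{p-lin}.

\begin{proposition}\label{p-var}
Let $Y^\epsilon=(X^\epsilon-\bar X)/\sqrt\epsilon$. Then $\tn{Y^\epsilon-Y}\to0$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
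Let $a^\epsilon,c^\epsilon_j,d^\epsilon_j$ be the averages of $b'+\epsilon\,\delta b'$, $\sigma_j'+\epsilon\,\delta\sigma_j'$ and $\kappa\,\delta\sigma_j'$ over the segment from $\bar X$ to $X^\epsilon$. They are bounded uniformly in $\epsilon$, and
$$
dY^\epsilon=\big[AY^\epsilon+a^\epsilon Y^\epsilon+\sqrt\epsilon\,\delta b(\bar X)\big]dt+\big[c_j^\epsilon Y^\epsilon+\sqrt\epsilon\,\delta\sigma_j(\bar X)\big]d\beta^j+\big[d_j^\epsilon Y^\epsilon+\sqrt{1-\epsilon}\,\delta\sigma_j(\bar X)\big]dB^j .
$$
By Proposition \ref{p-lin}, $\tn{Y^\epsilon}\le C$. So every sequence $\epsilon\to0$ has a subsequence along which $X^\epsilon\to\bar X$ almost everywhere. The difference $Y^\epsilon-Y$ solves the same linear equation with the free terms
$$
(a^\epsilon-b'(\bar X))Y+\sqrt\epsilon\,\delta b(\bar X),\quad
(c_j^\epsilon-\sigma_j'(\bar X))Y+\sqrt\epsilon\,\delta\sigma_j(\bar X),\quad
d_j^\epsilon Y+(\sqrt{1-\epsilon}-1)\,\delta\sigma_j(\bar X).
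$$
These tend to $0$ in $\LL$ by dominated convergence. Apply Proposition \ref{p-lin} again.
\end{proof}

\section{The adjoint processes and the expansion of the cost}

By \cite{HP2}, the backward equation
\begin{equation}\label{adjoint}
-dp_t=(A^*p_t+\zeta_t)\,dt-q_{jt}\,d\beta^j_t,\qquad p_T=h'(\bar X_T),
\end{equation}
where $\zeta_t=b'(\bar X_t)^\top p_t+\sigma_j'(\bar X_t)^\top q_{jt}+l'(\bar X_t)$ for $t<T$, has a unique $(\calf_t)$-progressive mild solution in $L^2(\Omega\times[0,T];H^{1+m})$. Put $\zeta_T=h'(\bar X_T)$, and let $\mu$ be Lebesgue measure on $[0,T]$ plus the unit mass at $T$. Write $\zeta_\tau=\E\zeta_\tau+\int_0^\tau Z^\tau_{jt}\,d\beta^j_t$. As in \cite{HP2}, the stochastic Fubini theorem gives
\begin{equation}\label{pq}
p_t=\int_{[t,T]}e^{(\tau-t)A^*}\,\E^{\calf_t}\zeta_\tau\;\mu(d\tau),\qquad
q_{jt}=\int_{[t,T]}e^{(\tau-t)A^*}Z^\tau_{jt}\;\mu(d\tau).
\end{equation}
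We set
$$
\rho_t(x)=1+|p_t(x)|+\sum_j|q_{jt}(x)|,\qquad\Gamma=1+\int_{[0,T]}\|\zeta_\tau\|_2^2\,\mu(d\tau)\in L^1(\Omega).
$$
The next estimate replaces the $L^4$ bounds of \cite{FHT1}.

\begin{proposition}\label{p-weight}
Let $D\in\calf_{t_0}$, and let $y$ be a progressive process on $\Omega\times\Omega'$ that vanishes before $t_0$ and outside $D$. Then
$$
\E\int_0^T\!\!\int_\calo\rho_t|y_t|^2dx\,dt+\E\|y_T\|_2^2\le C\,(\E[1_D\Gamma])^{1/2}\,\tn y^2 .
$$
\end{proposition}

\begin{proof}
By (\ref{pq}), the second formula in (\ref{theta}) and the Cauchy--Schwarz inequality,
\begin{align*}
\E\int_0^T\!\!\int_\calo|q_{jt}||y_t|^2dx\,dt
&\le\int_{[t_0,T]}\E\int_{t_0}^\tau1_D\|Z^\tau_{jt}\|_2\,\Theta_{\tau-t}(y_t)^2\,dt\;\mu(d\tau)\\
&\le\tn y^2\int_{[t_0,T]}\Big(\E\int_{t_0}^\tau1_D\|Z^\tau_{jt}\|_2^2\,dt\Big)^{1/2}\mu(d\tau).
\end{align*}
By the It\^o isometry the last expectation is at most $\E[1_D\|\zeta_\tau\|_2^2]$. For $p$ the argument is the same, since $\E[1_D\|\E^{\calf_t}\zeta_\tau\|_2^2]\le\E[1_D\|\zeta_\tau\|_2^2]$ for $t\ge t_0$. The remaining terms are at most $C\,\P(D)^{1/2}\tn y^2$.
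\end{proof}

Let $\mathsf H=l+p\cdot b+q_j\cdot\sigma_j$ and $\delta\mathsf H=\delta l+p\cdot\delta b+q_j\cdot\delta\sigma_j$, regarded as functions of the state variable. Put
$$
\bar H_t=\mathsf H''(\bar X_t),\qquad\bar h=h''(\bar X_T),\qquad
Q(y,z)=\int_0^T\!\!\int_\calo\bar H_ty_t\cdot z_t\,dx\,dt+\int_\calo\bar h\,y_T\cdot z_T\,dx .
$$
Since $|\mathsf H''|\le C\rho$, the variable $Q(y,z)$ is integrable when $\tn y$ and $\tn z$ are finite.

\begin{proposition}\label{p-cost}
$$
\lim_{\epsilon\to0}\frac{J^\epsilon-J(\bar u)}\epsilon=\E\int_0^T\!\!\int_\calo\delta\mathsf H(\bar X_t)\,dx\,dt+\frac12\,\E\,Q(Y,Y).
$$
\end{proposition}

\begin{proof}
Suppose that $d\xi=(A\xi+F)dt+G_j\,d\beta^j+\tilde G_j\,dB^j$ and $\xi_0=0$, with square integrable $F,G_j,\tilde G_j$. Insert the mild formula for $\xi_\tau$ in $\E\<\zeta_\tau,\xi_\tau\>$. The It\^o isometry, the independence of $\beta$ and $B$, and (\ref{pq}) give
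$$
\int_{[0,T]}\E\<\zeta_\tau,\xi_\tau\>\,\mu(d\tau)=\E\int_0^T\big(\<p_t,F_t\>+\<q_{jt},G_{jt}\>\big)dt .
$$
Take $\xi=X^\epsilon-\bar X$, and note that $\zeta_t=\mathsf H'(\bar X_t)$ for $t<T$. We obtain the identity
\begin{align*}
J^\epsilon-J(\bar u)={}&\E\int_0^T\!\!\int_\calo\big[\epsilon\,\delta\mathsf H(X^\epsilon)+\mathsf H(X^\epsilon)-\mathsf H(\bar X)-\mathsf H'(\bar X)\cdot\xi\big]dx\,dt\\
&+\E\int_\calo\big[h(X^\epsilon_T)-h(\bar X_T)-h'(\bar X_T)\cdot\xi_T\big]dx .
\end{align*}
Divide by $\epsilon$. The integral of $\delta\mathsf H(X^\epsilon)$ tends to that of $\delta\mathsf H(\bar X)$, because $\xi\to0$ in $L^2$ and $|\delta\mathsf H'(y)|\le C(\psi_1^{1/2}+|y|+|p|+\sum_j|q_j|)$. The rest of the first integrand becomes $H^\epsilon Y^\epsilon\cdot Y^\epsilon$, where
$$
H^\epsilon=\int_0^1(1-\theta)\,\mathsf H''(\bar X+\theta\xi)\,d\theta,\qquad|H^\epsilon|\le C\rho .
$$
By Propositions \ref{p-var} and \ref{p-weight}, $Y^\epsilon\to Y$ in $L^2(\rho\,d\P\,dt\,dx)$. So we may replace $Y^\epsilon$ by $Y$ with an error $o(1)$. Along subsequences $H^\epsilon\to\frac12\bar H$ almost everywhere, and $C\rho|Y|^2$ is an integrable majorant. The terminal term is handled in the same way.
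\end{proof}

\begin{definition}\label{d-P}
For $t\in[0,T]$ and $f\in L^2(\Omega,\calf_t;H)$, let $Y^{t,f}$ vanish before $t$ and solve
$$
dY^{t,f}_s=\big[AY^{t,f}_s+b'(\bar X_s)Y^{t,f}_s\big]ds+\sigma_j'(\bar X_s)Y^{t,f}_s\,d\beta^j_s,\qquad Y^{t,f}_t=f .
$$
A second adjoint process is a family $P_t(\omega)$ of bounded operators $V\to V^*$ such that, for all $f,g\in V$, the process $\<P_tf,g\>$ is $(\calf_t)$-progressive and, for each $t$,
\begin{equation}\label{P}
\<P_tf,g\>=\E^{\calf_t}Q(Y^{t,f},Y^{t,g})\qquad\P\text{-a.s.}
\end{equation}
\end{definition}

Let $\calx$ be the Hilbert space of $(\calf_t)$-progressive processes in $L^2(\P\otimes\mu;H)$. Let $\calr$ be the bounded operator on $\calx$ that maps $z$ to the solution $y$ of
$$
y_s=z_s+\int_0^se^{(s-r)A}\big[b'(\bar X_r)y_r\,dr+\sigma_j'(\bar X_r)y_r\,d\beta^j_r\big].
$$
Then $Y^{t,f}=\calr K_tf$, where $(K_tf)_s=1_{[t,T]}(s)e^{(s-t)A}f$. Let $Q^n$ be defined as $Q$, with $\bar H1_{\{|\bar H|\le n\}}$ in place of $\bar H$. It is a bounded bilinear map from $\calx\times\calx$ to $L^1(\Omega)$.

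\begin{proposition}\label{p-P}
A second adjoint process exists, it is unique up to modification, and $\sup_t\E\|P_t\|^2<\infty$. Formula (\ref{P}) also holds for $f,g\in L^4(\Omega,\calf_t;V)$. Moreover
\begin{equation}\label{QP}
\E\,Q(Y,Y)=\E\int_0^T\big\<P_t\,\delta\sigma_j(\bar X_t),\delta\sigma_j(\bar X_t)\big\>\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Fix $t$ and $f\in V$, and put $R=\int_t^T\!\int_\calo\rho\,|Y^{t,f}|^2dx\,ds+\|Y^{t,f}_T\|_2^2$. For $D\in\calf_t$ we have $1_DY^{t,f}=Y^{t,1_Df}$. Propositions \ref{p-lin} and \ref{p-weight} give, for every $\theta>0$,
$$
\E[1_DR]\le C\|f\|_V^2\,(\E[1_D\Gamma])^{1/2}\,\P(D)^{1/2}\le C\|f\|_V^2\,\E\big[1_D(\theta\Gamma+\theta^{-1})\big].
$$
As $D$ is arbitrary, the same bound holds conditionally on $\calf_t$. Minimizing over rational $\theta$ and using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{Pbound}
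\E^{\calf_t}|Q(Y^{t,f},Y^{t,g})|\le C(\E^{\calf_t}\Gamma)^{1/2}\|f\|_V\|g\|_V,\qquad f,g\in V .
\end{equation}
The map $t\mapsto K_tf$ is continuous in $\calx$. So the adapted process $\E^{\calf_t}Q^n(Y^{t,f},Y^{t,g})$ is continuous in $L^1(\Omega)$, and it has a progressive modification. By conditional dominated convergence, the upper limit in $n$ of these modifications is a progressive modification of the right-hand side of (\ref{P}).

Let $f,g$ range over a countable dense $\mathbb Q$-linear subspace of $V$. Consider the set of $(\omega,t)$ at which these modifications are $\mathbb Q$-bilinear and bounded as in (\ref{Pbound}), with a continuous version of $\E^{\calf_t}\Gamma$. This set is progressive, and each of its $t$-sections has probability one. Define $P$ on it by continuity, and put $P=0$ elsewhere. Then $\|P_t\|^2\le C\,\E^{\calf_t}\Gamma$. Formula (\ref{P}) extends to $L^4(\Omega,\calf_t;V)$ by approximation with simple variables, since both sides are continuous with values in $L^1(\Omega)$. Uniqueness follows from the separability of $V$.

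To prove (\ref{QP}), write $\gamma_{jt}=\delta\sigma_j(\bar X_t)$. We regard processes on $\Omega\times\Omega'$ as $\calx$-valued functions of $\omega'$. The process $s\mapsto\int_0^se^{(s-t)A}\gamma_{jt}\,dB^j_t$ is then the $\calx$-valued Wiener integral $\int_0^TK_t\gamma_{jt}\,dB^j_t$. Also, integrals with respect to $\beta$ may be computed with $\omega'$ fixed. Both facts are clear for elementary integrands and extend by $L^2$ continuity. Bounded operators commute with Wiener integrals, so (\ref{first-var}) reads
$$
Y=\calr\int_0^TK_t\gamma_{jt}\,dB^j_t=\int_0^TY^{t,\gamma_{jt}}\,dB^j_t\qquad\text{in }\calx .
$$
The It\^o isometry, applied to the bounded form $\E Q^n$ on $\calx$, gives
$$
\E\,Q^n(Y,Y)=\int_0^T\E\,Q^n(Y^{t,\gamma_{jt}},Y^{t,\gamma_{jt}})\,dt .
$$
Let $n\to\infty$. Propositions \ref{p-lin} and \ref{p-weight} justify dominated convergence on both sides, and (\ref{P}) gives (\ref{QP}).
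\end{proof}

\section{The maximum principle}

For $v\in U$ let $\sigma_{jt}(v)=\sigma_j(t,\cdot,\bar X_t(\cdot),v)$ and
$$
\calh_t(v)=\int_\calo\big[l(t,x,\bar X_t(x),v)+p_t(x)\cdot b(t,x,\bar X_t(x),v)+q_{jt}(x)\cdot\sigma_j(t,x,\bar X_t(x),v)\big]dx .
$$

\begin{theorem}\label{t-main}
Assume Hypotheses \ref{h-data} and \ref{h-A}. Let $(\bar X,\bar u)$ be an optimal pair, with adjoint processes given by (\ref{adjoint}) and Definition \ref{d-P}. Then, outside a $\P\otimes dt$-null set, every $v\in U$ satisfies
\begin{equation}\label{MP}
\calh_t(v)-\calh_t(\bar u_t)+\frac12\big\<P_t[\sigma_{jt}(v)-\sigma_{jt}(\bar u_t)],\ \sigma_{jt}(v)-\sigma_{jt}(\bar u_t)\big\>\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Denote the left-hand side by $\Lambda_t(v)$. Outside a progressive null set, dominated convergence shows that $\calh_t$ is continuous on $U$ and that $\sigma_{jt}$ is continuous from $U$ to $V$. Thus $\Lambda_t$ is well defined and continuous there, and we put $\Lambda_t=0$ on the null set. By Propositions \ref{p-chat}, \ref{p-cost} and \ref{p-P},
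$$
0\le\lim_{\epsilon\to0}\frac{J^\epsilon-J(\bar u)}\epsilon=\E\int_0^T\Lambda_t(v_t)\,dt
$$
for every control $(v_t)$. Given $v\in U$, take $v_t=v$ on the progressive set $\{\Lambda_t(v)<0\}$ and $v_t=\bar u_t$ elsewhere. It follows that this set is null. To conclude, let $v$ range over a countable dense subset of $U$.
\end{proof}

\begin{corollary}\label{c-L4}
Assume Hypothesis \ref{h-data} with $k\in[2,4]$, and suppose that
\begin{equation}\label{S}
\int_0^T\|e^{tA}f\|_4^4\,dt<\infty\qquad\text{for every }f\in V .
\end{equation}
Then the conclusion of Theorem \ref{t-main} holds. This is the case, with $k=4$, if the operators $e^{tA}$, $t\le T$, are uniformly bounded on $L^4$.
\end{corollary}

\begin{proof}
By uniform boundedness, the integral in (\ref{S}) is at most $C\|f\|_V^4$. Now (A1) follows from $\|y\|_k\le\|y\|_2+\|y\|_4$, and (A2) from (\ref{theta-four}).
\end{proof}

On a bounded domain with $k=4$ we have $V=L^4$, and $P$ is the process of \cite{FHT1}. So the corollary contains the main theorem of that paper. It also covers transport along a Lipschitz vector field on $\R^d$ and every sub-Markovian $C_0$-semigroup on $L^2$, on bounded or unbounded domains.

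\section{Necessity of the condition on the semigroup}

The processes $p,q,\bar H$ and $Y^{t,f}$ are defined under Hypothesis \ref{h-data} alone. We first show that (A2) is exactly what makes the integrals in (\ref{P}) converge, with a bound uniform in time.

\begin{theorem}\label{t-nec}
Let $A$ generate a strongly continuous semigroup on $H$ that satisfies {\rm(A1)}; for $k=2$ this is no restriction. Then {\rm(A2)} holds if and only if, for all data, every optimal pair and every $f\in V$,
\begin{equation}\label{absconv}
\sup_{t\le T}\ \E\int_t^T\!\!\int_\calo\big|\bar H_sY^{t,f}_s\cdot Y^{t,f}_s\big|\,dx\,ds<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Under (A2), the bound follows from Propositions \ref{p-lin} and \ref{p-weight}.

For the converse, let $I\subset[0,T]$ be an interval and $y:I\to H$ be continuous. Then
\begin{equation}\label{dual}
\Big(\int_I\Theta_{T-s}(y_s)^4ds\Big)^{1/2}=\sup_{\|Z\|_{L^2(I;H)}\le1}\ \int_I\int_\calo|e^{(T-s)A^*}Z_s|\,|y_s|^2\,dx\,ds .
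\end{equation}
The inequality $\ge$ is the Cauchy--Schwarz inequality. For $\le$, Fatou's lemma lets us restrict the second supremum in (\ref{theta}) to a dense sequence $(\phi_i)$ of the unit ball. Take $Z_s=\theta(s)\phi_{i(s)}$, where $i(s)$ is the first maximizing index among $1,\dots,n$. Then optimize over the scalar function $\theta$ and let $n\to\infty$. The integral on the right of (\ref{dual}) is a lower semicontinuous seminorm of $Z$.

Given a deterministic $Z\in L^2(0,T;H)$, put $q_s=e^{(T-s)A^*}Z_s$ and $\varepsilon_s=q_s/|q_s|$, with $0/0=0$. Consider the data
$$
\sigma_1=\varepsilon_t(x)\big(1-e^{-|y|^2/2}\big),\qquad h=y\cdot\Big(\int_0^TZ_s\,d\beta^1_s\Big)(x),
$$
with $x_0$, $b$, $l$ and the other $\sigma_j$ equal to zero. Every control is optimal and $\bar X=0$. Moreover $q_{1s}=q_s$, $\bar H_s=|q_s|\,{\rm Id}$ and $Y^{t,f}_s=e^{(s-t)A}f$. So (\ref{absconv}) says that
$$
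\sup_{t\le T}\int_t^T\!\!\int_\calo|e^{(T-s)A^*}Z_s|\,|e^{(s-t)A}f|^2dx\,ds<\infty\qquad\text{for all }Z\text{ and }f .
$$
Uniform boundedness in $Z$ and (\ref{dual}) show that $\sup_{t\le T}(\int_0^t\Theta_{t-s}(e^{sA}f)^4ds)^{1/4}$ is finite for each $f\in V$. Uniform boundedness in $f$ gives (A2).
\end{proof}

One might still hope that (\ref{MP}) is true whenever its terms make sense. We say that \emph{the principle fails} for $(A,k)$ if there are data and an optimal pair such that $\bar H=0$ and $\bar h=0$, so that $P=0$, while (\ref{MP}) is violated on a set of positive measure.

We need an elementary inequality. Let $M=\int_0^t\theta_s\,d\beta^1_s$, with $\theta$ progressive, $|\theta|\le1$ and $t\le T$. It\^o's formula gives $\E M^4\le6T\,\E M^2$. For $0<a\le12T$ we have $M^2\wedge a\ge\frac a{12T}(M^2-\frac{M^4}{12T})$, and therefore
\begin{equation}\label{mart}
\E(M^2\wedge a)\ge\frac a{24T}\,\E M^2 .
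\end{equation}

\begin{theorem}\label{t-fail}
Let $A$ generate a strongly continuous semigroup on $H$. Suppose that, for some $f\in H$ and $t_0\in(0,T)$,
$$
\int_0^{t_0}\|e^{tA}f\|_V^4\,dt<\infty,\qquad\int_{t_0}^T\Theta_{T-t}(e^{tA}f)^4\,dt=\infty .
$$
Then the principle fails for $(A,k)$.
\end{theorem}

\begin{proof}
Put $F_t=e^{tA}f$. In this proof double integrals are over $(t_0,T)\times\calo$. By (\ref{dual}) and uniform boundedness, there is $Z\in L^2(t_0,T;H)$ such that $q_t=e^{(T-t)A^*}Z_t$ satisfies $\iint|q||F|^2=\infty$. Since $\iint|q||F|<\infty$,
$$
G(a):=\iint|q||F|^2\,1_{\{1\le|F|\le1/a\}}\ \uparrow\ \infty\qquad\text{as }a\downarrow0 .
$$
Fix $a_0\in(0,1)$ with $a_0^2\le12T$ and $G(a_0)>0$. Choose a continuous $\vartheta:[0,\infty)\to[0,\infty)$ with bounded support, nondecreasing on $[0,1]$, such that $\vartheta(0)=0$ and $\vartheta(a/2)G(a)\ge8$ for $0<a\le a_0$. Let $\varphi(r)=\int_0^r(r-z)\vartheta(z)\,dz$. The function $y\mapsto\varphi(|y|)$ is convex and $C^2$ on $\R^N$. Its first and second derivatives are bounded and vanish at $0$. For $r\le1$ we have $\varphi(r)\ge r^2\vartheta(r/2)/8$. Together with the monotonicity of $\varphi$, this gives
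\begin{equation}\label{lower}
\iint|q|\,\varphi(a|F|)\ge a^2\wedge a_0^2,\qquad a\ge0 .
\end{equation}

Let $U=\{0,1\}$, $c=a_0^2/(24T)$, $\varepsilon=q/|q|$, and let $\ell$ be a probability density on $\calo$. Take
$$
\sigma_1=\begin{cases}u\,F_t(x),&t\le t_0,\\ \varepsilon_t(x)\,\varphi(|y|),&t>t_0,\end{cases}
\qquad l=-c\,u\,\ell(x)\,1_{\{t\le t_0\}},\qquad h=y\cdot\Big(\int_{t_0}^TZ_s\,d\beta^1_s\Big)(x),
$$
with $x_0$, $b$ and the other $\sigma_j$ equal to zero. Hypothesis \ref{h-data} holds. For a control $u$ let $M=\int_0^{t_0}u_t\,d\beta^1_t$. Then $\E M^2=\E\int_0^{t_0}u_t\,dt$, and $\E^{\calf_{t_0}}X_t=MF_t$ for $t\ge t_0$. By the It\^o isometry, the conditional Jensen inequality, (\ref{lower}) and (\ref{mart}),
$$
J(u)=\E\iint|q|\,\varphi(|X|)-c\,\E M^2\ \ge\ \E(M^2\wedge a_0^2)-c\,\E M^2\ \ge\ 0=J(0).
$$
Thus $\bar u=0$, $\bar X=0$ is optimal. Along this pair $\bar H=0$, $\bar h=0$, and $q_{1t}=0$ for $t<t_0$. For such $t$ and $v=1$, the left-hand side of (\ref{MP}) equals $-c$.
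\end{proof}

\begin{corollary}\label{c-group}
Let $A$ generate a strongly continuous group on $H$, and let $k=2$. If the Strichartz estimate
\begin{equation}\label{Str}
\int_0^T\|e^{tA}f\|_4^4\,dt\le C\|f\|_2^4,\qquad f\in H,
\end{equation}
holds, then the conclusion of Theorem \ref{t-main} holds for all data, and $P_t$ is a bounded operator on $H$. Otherwise the principle fails.
\end{corollary}

\begin{proof}
The first statement is a case of Corollary \ref{c-L4}. If (\ref{Str}) is false, its left-hand side is infinite for some $f$, by uniform boundedness. Replacing $f$ by $e^{-TA/2}f$ if necessary, we may assume that the integral over $(T/2,T)$ is infinite. For a group, $\Theta_t$ is equivalent to $\|\cdot\|_4$ uniformly in $t\le T$. So Theorem \ref{t-fail} applies with $t_0=T/2$.
\end{proof}

The next example shows that a condition on $A$ is needed even for the coefficients of \cite{FHT1}, and that $4$ is the least exponent for which boundedness on $L^k$ suffices.

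\begin{proposition}\label{p-four}
Let $2\le k<4$, $\calo=(-1,4)$ and $N=m=T=1$. There is an operator $A$, bounded on $L^r$ for all $r\in[2,k]$, for which the principle fails with data of the following kind: $U=\{0,1\}$, $x_0=0$, and $b,\sigma,l,h$ are deterministic, independent of $t$, smooth in $y$, and bounded together with each of their $y$-derivatives.
\end{proposition}

\begin{proof}
Let $I_0=(-1,1)$ and $I_i=(i,i+1)$ for $i=1,2,3$. Fix $\alpha\in(1/4,1/k)$ and put
$$
g_1={\rm sgn}(x)|x|^{-\alpha}1_{I_0},\qquad g_2=|x|^{2\alpha-1}1_{I_0},\qquad Af=\<f,1_{I_1}\>g_1+\<f,g_2\>1_{I_2}.
$$
Then $g_1\in L^k$ and $g_2\in L^2$, so $A$ is bounded on $L^r$. Also $\<g_1,g_2\>=0$ and $\|g_2\|_1<4$. Choose $b_0,h_0,l_0\in C_b^\infty(\R)$ as follows. The function $b_0$ is nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Further, $h_0(y)=y$ on $[-1,2]$ and $l_0(y)=(1-y)^4$ on $[0,1]$. Set
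$$
b=1_{I_0}(x)b_0(y)+1_{I_3}(x),\quad\sigma=u\,1_{I_1}(x),\quad h=1_{I_2}(x)h_0(y),\quad l=-\tfrac1{288}\,u\,1_{I_3}(x)\,l_0(y).
$$
For a control $u$ put $M_t=\int_0^t(t-s)u_s\,d\beta_s$. The state equals $\int_0^tu_s\,d\beta_s$ on $I_1$ and $t$ on $I_3$, while
$$
X_t=M_tg_1+\int_0^tb_0(X_s)\,ds\quad\text{on }I_0,\qquad
X_t=\int_0^t(t-s)\<b_0(X_s),g_2\>\,ds\in[0,2]\quad\text{on }I_2 .
$$
Since $X_t\ge M_tg_1$ on $I_0$,
$$
\<b_0(X_t),g_2\>\ge\int_0^{1\wedge|M_t|^{1/\alpha}}x^{2\alpha-1}dx\ge M_t^2\wedge1 .
$$
Applying (\ref{mart}) for each fixed $t$, we get
$$
\E\int_\calo h(x,X_1(x))\,dx\ge\frac1{24}\int_0^1(1-t)\int_0^t(t-s)^2\,\E u_s\,ds\,dt=\frac1{288}\int_0^1(1-s)^4\,\E u_s\,ds .
$$
Hence $J(u)\ge0=J(0)$, and $\bar u=0$ is optimal. Its state is $\bar X_t=t\,1_{I_3}$, so $\bar H=0$ and $\bar h=0$. Equation (\ref{adjoint}) has deterministic data, so $q=0$. For $v=1$ the left-hand side of (\ref{MP}) is $-(1-t)^4/288$, which is negative for all $t<1$.
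\end{proof}

\section{Two examples}

We first take $A=i\Delta$, identifying $\mathbb C$ with $\R^2$. Hypothesis \ref{h-data} allows saturated nonlinearities such as $i|y|^2y/(1+|y|^2)$, but not pure powers.

\begin{proposition}\label{p-schr}
Let $A=i\Delta$ and $k=2$. On $\R$, $\R^2$ and $\mathbb T$, the conclusion of Theorem \ref{t-main} holds for all data. On $\R^d$ with $d\ge3$, and on $\mathbb T^d$ with $d\ge2$, the principle fails.
\end{proposition}

\begin{proof}
By Corollary \ref{c-group} it is enough to decide whether (\ref{Str}) holds. For a unitary group this does not depend on $T$.

On $\R^d$, Strichartz \cite{St} proved $\|e^{it\Delta}f\|_{L^{2+4/d}(\R\times\R^d)}\le C\|f\|_2$. This gives (\ref{Str}) for $d=2$ and, by interpolation with the $L^2$ bound, for $d=1$. On $\mathbb T$, (\ref{Str}) is Zygmund's inequality \cite{Zy}.

On $\R^d$ with $d\ge3$, replacing $f\ne0$ by $R^{d/2}f(R\,\cdot)$ preserves $\|f\|_2$. It turns the left-hand side of (\ref{Str}) into $R^{d-2}\int_0^{R^2T}\|e^{tA}f\|_4^4dt$, which is unbounded as $R\to\infty$.

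The failure of (\ref{Str}) on $\mathbb T^2$ is known (see e.g.\ \cite{TT}); we recall the reason. Let $f=\sum e^{in\cdot x}$, with $n$ ranging over $\mathbb Z^2\cap[-R,R]^2$, so that $\|f\|_2^4\simeq R^4$. Up to a constant, $\int_0^{2\pi}\|e^{tA}f\|_4^4dt$ counts the ordered, possibly degenerate, rectangles with vertices in this set. Each primitive vector $w$ with $|w|\le R/4$ is the direction of a side of at least $cR^4|w|^{-2}$ rectangles. Summing over $w$ gives at least $cR^4\log R$. On $\mathbb T^d$ with $d>2$, use functions of two variables.
\end{proof}

The second example uses (A2) in a range where (\ref{theta-four}) is too crude. Let $\calo$ be the unit ball of $\R^d$, $d\ge3$, let $N=1$, and let
$$
A=\Delta+\lambda(d-2-\lambda)|x|^{-2},\qquad0<\lambda<(d-2)/2,
$$
be the self-adjoint operator with form domain $H^1_0(\calo)$. By Hardy's inequality, $\|(-A)^{1/2}f\|_2$ is equivalent to $\|\nabla f\|_2$. The operators $e^{tA}$, $t\le T$, are uniformly bounded on $L^k$ for $2\le k<d/\lambda$ \cite{LSV}. The first eigenfunction is $e(x)=|x|^{1-d/2}J_\nu(j_\nu|x|)$, where $\nu=(d-2)/2-\lambda$ and $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. It behaves like $|x|^{-\lambda}$ at the origin, so $e\notin L^4$ when $\lambda\ge d/4$.

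\begin{proposition}\label{p-hardy}
If $\lambda<(d+2)/4$, the conclusion of Theorem \ref{t-main} holds for all data, for every $k$ in the nonempty interval $(4d/(d+2),\,d/\lambda)$. If $\lambda\ge(d+2)/4$, which is possible exactly when $d\ge7$, the principle fails for every $k\in[2,d/\lambda)$.
\end{proposition}

\begin{proof}
In the first case, (A1) follows from the boundedness on $L^k$. Put $k_0=k\wedge4$ and $r=k_0/(k_0-2)$, so that $2\le r<2d/(d-2)$. Sobolev's inequality gives $\|e^{tA}\phi\|_{2d/(d-2)}\le Ct^{-1/2}\|\phi\|_2$. By interpolation, $\|e^{tA}\phi\|_r\le Ct^{-\theta}\|\phi\|_2$ for some $\theta<1/2$. H\"older's inequality in (\ref{theta}) then yields $\Theta_t(y)^4\le Ct^{-2\theta}\|y\|_k^4$, and (A2) follows.

In the second case we apply Theorem \ref{t-fail} with $f=e\in V$ and $t_0=T/2$. Since $e$ is an eigenfunction, we must show that $\int_0^{T/2}\Theta_t(e)^4dt=\infty$. Suppose that this integral is finite, and let $g_n=e^2\wedge n$. By the spectral theorem,
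$$
\|(-A)^{-1/2}g_n\|_2^2\le C\int_0^{T/2}\|e^{tA}g_n\|_2^2\,dt\le C\int_0^{T/2}\Theta_t(e)^4\,dt .
$$
By monotone convergence, $\int_\calo e^2\phi\,dx<\infty$ for every nonnegative $\phi\in H^1_0(\calo)$. There is such a $\phi$ equal to $|x|^{1-d/2}/\log(1/|x|)$ near the origin. For it, $e^2\phi\ge c|x|^{-d}/\log(1/|x|)$ near the origin, which is not integrable. This contradiction ends the proof.
\end{proof}

\end{document}
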